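\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\Rd}{\mathbb R^d}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Act}{\mathbb U}
\newcommand{\Uadm}{\mathfrak U}
\newcommand{\Uev}{\mathfrak U^h_{\mathsf{ev}}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\Lyap}{\mathcal V}
\newcommand{\Exp}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\D}{\mathrm d}
\newcommand{\rs}{\mathsf s}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Loss}{Loss}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title[Worst-Case Sampling Periods for Controlled Diffusions]
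{Worst-Case Sampling Periods for Drift Control of Nondegenerate Diffusions:
A Curse of Dimensionality for Average Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how small the sampling period $h$ must be for piecewise constant controls to be near optimal in drift control of a diffusion in $\Rd$. For the average cost, it may have to be exponentially small in $d$. For large $d$ we construct control-affine models in which every control that switches at mean rate at most $e^{d/600}$ loses a fixed amount. These models have additive Brownian noise, a cost in $[0,1]$, data with two derivatives bounded by an absolute constant, and an inward drift outside a ball of radius $O(d)$. For models with these properties a period $e^{-O(d)}$ always suffices, and at a fixed discount rate a period of order $1/d$ suffices.

In fixed dimension we find the worst-case loss up to constant factors. Consider uniformly nondegenerate models with bounded Lipschitz data, drift and cost of smoothness $\theta\in[1,2]$, and a Foster--Lyapunov condition of fixed rate outside the ball of radius $R$. For large $R$ and small discount rate $\alpha\ge0$, the worst normalized loss from that ball has order $\min\{1,h^{\theta/2}\min(R^d,\alpha^{-1/2})\}$. Here $\alpha=0$ stands for the average cost.
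\end{abstract}

\maketitle

\section{Introduction}
This paper gives lower bounds, with matching upper bounds, on how often the control of a diffusion must be updated to be near optimal over an infinite horizon.

\subsection{Literature Review}
Pradhan and Y\"uksel \cite{PY} hold the control of a nondegenerate diffusion in $\Rd$ constant on intervals of length $h$. They show that optimal policies of the resulting Markov decision process become optimal for the diffusion as $h\to0$. This holds for the discounted cost and, under a Foster--Lyapunov condition, for the ergodic cost. Their proof uses weak convergence, in the tradition of \cite{KD}, and gives no rate. Part of their motivation is that the sampled model can be passed to learning algorithms in dimensions where grids are impractical; see \cite{BK,BKPY} for such algorithms and their error analysis. For this purpose one needs to know how $h$ must scale with the size of the problem.

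On a finite horizon, Krylov \cite{Kry} bounded the loss from piecewise constant controls by $O(h^{1/6})$, and Jakobsen, Picarelli and Reisinger \cite{JPR} improved this to $O(h^{1/4})$. Both allow controlled and degenerate noise. For discounted drift control with smooth nondegenerate coefficients, Pham, Zhang and Zhu \cite{PZZ} obtain the order $h|\log h|$ under a fixed entropy regularization. For the unregularized problem this yields $h^{1/(N+1)}$ up to logarithms, where $N$ is the dimension of the action. Jia, Ouyang and Zhang \cite{JOZ} treat the sampling of a fixed randomized policy, and Zhong \cite{Zh} finds the leading cost of held actions in a jump control problem.

These results concern the dependence on $h$ for a given model. We know of none that determines the dependence on the compact set in the Lyapunov condition, or that gives a lower bound growing with the dimension. The classical curse of dimensionality \cite{CT} concerns the work needed to compute a solution. In the present paper the state is not discretized, and the controller knows the model and has unlimited computing power.

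\subsection{Contributions}
We work under Assumptions (B1)--(B3) below. They are quantitative forms of the assumptions of \cite{PY}, with uniform nondegeneracy and a globally Lipschitz cost in place of the local conditions used there. All our examples therefore satisfy the hypotheses of \cite{PY}.

Our first result is that the convergence theorem of \cite{PY} for the ergodic cost admits no error bound that is polynomial in the dimension and a power of $h$. For large $d$, Theorem~\ref{Tcurse} gives a model
\[
\D X_t=b(X_t,U_t)\,\D t+\D W_t
\]
in which sampling loses at least $\kappa\min\{1,he^{d/600}\}$, with $\kappa>0$ absolute. The drift is affine in a two-dimensional action and points inward outside a ball of radius $O(d)$. The data and their first two derivatives are bounded independently of $d$. For models of this kind an exponentially small period is also sufficient (Theorem~\ref{Texp}), whereas the normalized discounted loss is $O(\sqrt{dh}/\alpha)$ (Theorem~\ref{Tpoly}).

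Our second result concerns a fixed dimension and a fixed, sufficiently large, bound on the data. Let the compact set in the Lyapunov condition lie in the ball of radius $R$, and let $\theta\in[1,2]$ be the smoothness of the drift and cost. For large $R$, small $\alpha\ge0$ and all $h\in(0,1]$,
\begin{equation}\label{Elaw}
\sup_{\text{models}}\ \sup_{|x|\le R}\ \Loss_{\alpha,h}(x)\ \asymp\ \min\Bigl\{1,\ h^{\theta/2}\min\bigl(R^d,\alpha^{-1/2}\bigr)\Bigr\}
\end{equation}
(Theorems~\ref{TdiscU}, \ref{TdiscL} and \ref{Terg}). Thus the worst ergodic loss is governed by the volume of the ball, although the mixing time can be exponential in $R$. The upper bound in \eqref{Elaw} applies to the policies of \cite{PY}. All lower bounds also apply to event-triggered controls, in the spirit of \cite{AB}, which observe the state continuously and switch at mean rate $1/h$.

The examples confine the state near a long curve that stays away from itself. A small error in the drift then accumulates along the whole curve. Packing long curves so that noise does not confuse their strands is Shannon's picture of nonlinear modulation \cite{Sh}, and one of our curves is a Peano curve with gaps in the manner of Osgood (see \cite{Sag}). The factor $R^d$ has a finite-state precedent in O'Cinneide's perturbation bound \cite{OC}, which depends on the number of states and not on mixing. The factor $\alpha^{-1/2}$ comes from a total variance argument of the kind used in \cite{AMK}.

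\subsection*{Notation:}
\begin{itemize}
\item $B_r(y)$ is the open ball of radius $r$ about $y$, $B_r=B_r(0)$, and $\langle x\rangle=(1+|x|^2)^{1/2}$.
\item Vectors carry the Euclidean norm and matrices the operator norm.
\item $\mathsf S_yf(x)=f(x+y)+f(x-y)-2f(x)$.
\item For $z\in\ZZ^d$, $Q_z=z+[0,1)^d$ and $Q_z^*=z+(-1,2)^d$.
\item $C$ and $\kappa$ denote large and small positive constants, which may change from line to line.
\end{itemize}

\section{Description of the problem}
Let $\Act$ be a compact convex subset of a Euclidean space, and consider
\begin{equation}\label{Esde}
\D X_t=b(X_t,U_t)\,\D t+\sigma(X_t)\,\D W_t,\qquad X_0=x\in\Rd .
\end{equation}
The set $\Uadm$ of admissible controls consists of the non-anticipative processes with values in the probability measures on $\Act$. Functions of $\zeta\in\Act$ are extended to such measures by integration. The running cost is $c\colon\Rd\times\Act\to\RR$. Put $a=\frac12\sigma\sigma^{\mathsf T}$ and $\cL_\zeta f=\Tr(a\nabla^2f)+b(\cdot,\zeta)\cdot\nabla f$. The assumptions have parameters $\Lambda\ge2$, $\theta\in[1,2]$ and $R\ge1$.
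\begin{itemize}
\item[(B1)] \emph{Regularity:} $|b|\le\Lambda$, $\|\sigma\|\le\Lambda$ and $0\le c\le1$. The functions $b,\sigma,c$ are $\Lambda$-Lipschitz, and $|\mathsf S_yb(\cdot,\zeta)|$ and $|\mathsf S_yc(\cdot,\zeta)|$ are at most $2\Lambda|y|^\theta$ for all $y,\zeta$.
\item[(B2)] \emph{Nondegeneracy:} $a(x)\ge\Lambda^{-1}I$ for all $x$.
\item[(B3)] \emph{Stability:} There are a constant $C_0$ and a positive inf-compact $\Lyap\in C^2(\Rd)$ such that $\cL_\zeta\Lyap\le C_0\mathbf 1_{B_R}-\Lambda^{-1}\Lyap$ for all $\zeta$.
\end{itemize}
For $\theta=1$ the last condition in (B1) is automatic. None of our constants depends on $\Lyap$ or $C_0$.

\medskip\noindent\textbf{Cost Criteria:} For a real process $F$ and $\alpha\in(0,1]$, let
\[
\Av_\alpha[F]=\alpha\,\Exp\int_0^\infty e^{-\alpha t}F_t\,\D t,\qquad
\Av_0[F]=\limsup_{T\to\infty}\frac1T\,\Exp\int_0^TF_t\,\D t .
\]
For $\alpha\in[0,1]$ put $J_\alpha(x,U)=\Av_\alpha[c(X,U)]$ and $J^*_\alpha(x)=\inf_{U\in\Uadm}J_\alpha(x,U)$. Thus $J_0$ is the ergodic cost, and for $\alpha>0$, $J_\alpha$ is $\alpha$ times the discounted cost. We read $\alpha^{-1/2}$ as $\infty$ when $\alpha=0$.

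\medskip\noindent\textbf{Sampled Controls:} Throughout, $h\in(0,1]$. Let $\Uadm^h$ be the set of admissible controls that are constant on each $[kh,(k+1)h)$, and define
\[
\Loss_{\alpha,h}(x)=\inf_{U\in\Uadm^h}J_\alpha(x,U)-J^*_\alpha(x)\in[0,1].
\]
Let $\Uev\supset\Uadm^h$ be the set of right-continuous piecewise constant admissible controls whose expected number of jumps in $(0,t]$ is at most $1+t/h$ for every $t$.

\begin{remark}\label{Rmdp}
The discrete-time model of \cite{PY} charges the cost at the left end of each interval. Up to normalization, its criterion is $J_{\alpha,h}(x,U)=\Av_\alpha[c(X_{h\lfloor t/h\rfloor},U_t)]$. For $s\le h$, the increment $X_{t+s}-X_t$ differs from the conditionally symmetric variable $\sigma(X_t)(W_{t+s}-W_t)$ by $O(h)$ in $L^1$. Hence (B1) gives $|J_{\alpha,h}-J_\alpha|\le C(d,\Lambda)h^{\theta/2}$ on $\Uadm^h$. We prove the upper bound in \eqref{Elaw} with a stationary policy of that model. The bound therefore also holds for the loss of the model's optimal policy, and for the error of its optimal value.
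\end{remark}

\section{Supporting Results}
We treat the two criteria together in this section. We first estimate the loss from holding an optimal feedback, and then construct the examples.

\medskip\noindent\textbf{Holding an Optimal Feedback:} In this part, constants depend only on $d$ and $\Lambda$. Under (B1)--(B2), for every admissible control and $t\in(0,2]$, $X_t$ has a density $p_t$ with
\begin{equation}\label{Egauss}
C^{-1}t^{-d/2}e^{-C|y-x|^2/t}\le p_t(y)\le Ct^{-d/2}e^{-|y-x|^2/(Ct)} .
\end{equation}
Indeed, by \cite{Gy}, $X$ has the one-dimensional marginals of a diffusion with the same $a$ and a measurable Markov drift bounded by $\Lambda$. For such a diffusion \eqref{Egauss} is Aronson's estimate \cite{Ar,MPZ}.

For a function $V$, let $V_z$ be its mean over $Q_z^*$, and let $O_z$ be $1$ plus the mean of $|V-V_z|$ over $Q^*_z$. The next theorem is proved in the Appendix.

\begin{theorem}\label{Thjb}
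Let $\alpha\in[0,1]$. Assume (B1)--(B2), and also (B3) if $\alpha=0$. There is $V\in C^2\cap W^{3,2d}_{\mathrm{loc}}$, of at most linear growth, with
\begin{equation}\label{Ehjb}
\min_{\zeta\in\Act}\,[\cL_\zeta V+c(\cdot,\zeta)]=m .
\end{equation}
Here $0\le m\le1$, $m=\alpha V$ if $\alpha>0$, and $m$ is constant if $\alpha=0$. Put $g(\cdot,\zeta)=\cL_\zeta V+c(\cdot,\zeta)-m\ge0$. Then:
\begin{itemize}
\item[(i)] $m=J^*_\alpha$, and $J_\alpha(x,U)-J^*_\alpha(x)=\Av_\alpha[g(X,U)]$ for all $U\in\Uadm$.
\item[(ii)] The function $D=1+|\nabla V|+|\nabla^2V|+|\nabla^3V|$ satisfies $\|D\|_{L^{2d}(Q_z)}\le CO_z$. Also $|\nabla V|+|\nabla^2V|\le CO_z$ on $Q_z$.
\item[(iii)] Under (B3), for all $x$, all $U\in\Uadm$ and all $s,t\ge0$,
\[
|V(x)-V(0)|\le e^{CR}+C|x|,\qquad \Prob_x^U(|X_t|\ge s)\le e^{C(R+|x|)-s/C}.
\]
\end{itemize}
\end{theorem}

Let $v$ be a measurable minimizer in \eqref{Ehjb}, and use the control $U^h_t=v(X_{h\lfloor t/h\rfloor})$. Put $T=h\lceil1/h\rceil\in[1,2]$ and $\beta=e^{-\alpha T}$. Let $P$ be the transition kernel of the chain $(X_{nT})$.

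For $\alpha>0$ let $\nu=(1-\beta)\sum_{n\ge0}\beta^nP^n(x,\cdot)$. For $\alpha=0$, consider the Ces\`aro means of $P^n(x,\cdot)$, $n\ge1$. By \eqref{Egauss} and (iii) they have uniformly bounded densities and uniform exponential tails. So they have setwise limit points, and these are invariant. Since $P$ has a positive density, its invariant probability is unique, and we call it $\nu$. The Ces\`aro means then converge to $\nu$ on all measurable functions of linear growth. In both cases
\begin{equation}\label{Eminor}
\nu\ge\beta\,\nu P,\qquad \beta\ge e^{-2},\qquad P(y,\cdot)\ge\kappa\,\mathrm{Unif}(Q_z^*)\quad\text{for }y\in Q_z .
\end{equation}

\begin{theorem}\label{Thold}
Under the hypotheses of Theorem~\ref{Thjb},
\[
J_\alpha(x,U^h)-J_\alpha^*(x)\le Ch^{\theta/2}\,\Sigma,\qquad\text{where }\ \Sigma=\sum_{z\in\ZZ^d}\nu(Q_z)O_z .
\]
If (B3) holds, and $|x|\le R$ or $\alpha=0$, then $\Sigma\le CR^d$.
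\end{theorem}

\begin{proof}
\textbf{Step-1:} Let $G(x)=\Exp_x\int_0^Te^{-\alpha t}g(X_t,U^h_t)\,\D t$, and let $\bar O(x)=\sum_ze^{-|z-x|^2/C_1}O_z$ with $C_1$ large. We claim that
\begin{equation}\label{Econs}
G\le Ch^{\theta/2}\,\bar O .
\end{equation}
Let $\Phi_t$ be the centered Gaussian density with covariance $C_2tI$, where $C_2$ is chosen so that \eqref{Egauss} gives $p_t(y)\le C\Phi_t(y-x)$. H\"older's inequality on each cube and Theorem~\ref{Thjb}(ii) give
\begin{equation}\label{Eholder}
\Phi_u*D\le Cu^{-1/4}\,\bar O,\qquad 0<u\le4 .
\end{equation}
Write $H_\zeta=b(\cdot,\zeta)\cdot\nabla V+c(\cdot,\zeta)$ and $H=\min_\zeta H_\zeta$, so that $g(\cdot,\zeta)=H_\zeta-H$. Since $g\le1+2\Lambda|\nabla V|$, the interval $[0,h)$ contributes at most $Ch\bar O$ to $G$.

Now let $t=kh\in[h,T)$ and $0<s<h$. We have $g\ge0$ and $g(x',v(x'))=0$, and $\Phi_s$ is even. Therefore
\begin{equation}\label{Esym}
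\Exp_x\,g(X_{t+s},v(X_t))\le C\iint\Phi_t(x'-x)\Phi_s(y)\Bigl[\mathsf S_yH_\zeta(x')\big|_{\zeta=v(x')}-\mathsf S_yH(x')\Bigr]\D y\,\D x' .
\end{equation}
By (B1) and the product rule for second differences, for almost every $(x',y)$ and all $\zeta$,
\[
|\mathsf S_yH_\zeta(x')|\le C|y|^\theta D(x')+C|y|^2\int_{-1}^1D(x'+\lambda y)\,\D\lambda .
\]
We have $|y|^2\Phi_s(y)\le Cs\,\Phi_{2s}(y)$. So by \eqref{Eholder} the first term in \eqref{Esym} is at most
\[
Cs^{\theta/2}\,\Phi_t*D(x)+Cs\int_{-1}^1\Phi_{t+2\lambda^2s}*D(x)\,\D\lambda\le Ch^{\theta/2}t^{-1/4}\bar O(x).
\]
The second term is a constant multiple of
\[
(\Phi_{t+s}-\Phi_t)*H(x)=\frac{C_2}2\int_t^{t+s}\sum_i\partial_i\Phi_u*\partial_iH(x)\,\D u .
\]
Since $|\nabla H|\le CO_z$ on $Q_z$, its absolute value is at most $Cht^{-1/2}\bar O(x)$. Integrating in $s$ and summing over $k$ proves \eqref{Econs}.

\textbf{Step-2:} By Theorem~\ref{Thjb}(i), $J_\alpha(x,U^h)-J^*_\alpha(x)$ equals $\frac{\alpha}{1-\beta}\nu(G)$ if $\alpha>0$, and $\frac1T\nu(G)$ if $\alpha=0$. Both factors lie in $[\frac12,2]$. Iterating \eqref{Eminor} along neighboring cubes gives $\nu(Q_{z'})\le e^{C|z-z'|}\nu(Q_z)$. Hence $\nu(\bar O)\le C\Sigma$, and the first assertion follows. As costs lie in $[0,1]$, we also obtain $\nu(G)\le2$.

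\textbf{Step-3:} We show that each cube contributes at most a constant to $\Sigma$. Fix $z$ and put $f=V-V_z$. By It\^o's formula,
\[
f(y)-\beta Pf(y)=\Exp_y\int_0^Te^{-\alpha t}\bigl(c-m_z-g\bigr)(X_t,U^h_t)\,\D t ,
\]
where $m_z\in[0,1]$ is the mean of $m$ over $Q_z^*$. Thus $|f-\beta Pf|\le2+G$. Using $\nu\ge\beta\nu P$, we get
\[
\beta\,\nu\bigl(P|f|-|Pf|\bigr)\le\nu\bigl(|f|-\beta|Pf|\bigr)\le\nu\bigl(|f-\beta Pf|\bigr)\le4 .
\]
The function $P|f|-|Pf|=2\min(Pf^+,Pf^-)$ is nonnegative. Both $f^+$ and $f^-$ have mean $(O_z-1)/2$ over $Q_z^*$, so by \eqref{Eminor} this function is at least $\kappa(O_z-1)$ on $Q_z$. Therefore $\nu(Q_z)O_z\le C$.

Under the additional hypotheses, Theorem~\ref{Thjb}(iii) also gives
\[
\nu(Q_z)O_z\le e^{CR-|z|/C}\bigl(e^{CR}+C|z|\bigr).
\]
Use the first bound for $|z|\le C'R$ and the second for $|z|>C'R$, with $C'$ large. This gives $\Sigma\le CR^d$.
\end{proof}

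\noindent\textbf{Labyrinths:} In the rest of this section all constants are absolute. In particular, they do not depend on $d$. A \emph{labyrinth} is a $1$-Lipschitz curve $\Gamma\colon[0,S]\to\Rd$ such that, for all $s,s'$ and with $r=|\Gamma(s)-\Gamma(s')|$,
\begin{equation}\label{Elab}
|s-s'|\le3r\quad\text{if }r<\tfrac12,\qquad\qquad|s-s'|\le e^{4dr}\quad\text{if }r\ge\tfrac12 .
\end{equation}

\begin{theorem}\label{Tlab}
\begin{itemize}
\item[(i)] For all large $d$, the closed unit ball contains a labyrinth with $S=e^{d/600}$.
\item[(ii)] For all $d,n\ge1$, the cube $[0,\frac32\,3^n]^d$ contains a labyrinth with $S\ge3^{nd}-1$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step-1:} For (i), let $n=\lfloor d/2\rfloor$, and take $\omega_1,\dots,\omega_n$ independent and uniform on $[0,1]$. The curve $\Gamma(s)=n^{-1/2}(e^{\mathrm i\omega_js})_{j\le n}\in\mathbb C^n\subset\Rd$ is $1$-Lipschitz. The distance $r(t)=|\Gamma(s+t)-\Gamma(s)|$ satisfies
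\[
r(t)^2=\frac2n\sum_j(1-\cos\omega_jt).
\]
For $t\ge\frac32$ its mean is $2(1-t^{-1}\sin t)\ge\frac23$. Hoeffding's inequality gives $\Prob(r(t)^2<\frac12)\le e^{-n/288}$. For large $d$ we have $5Se^{-n/288}<1$. So we can fix the $\omega_j$ such that $r(t)^2\ge\frac12$ at all points $t=\frac32+\frac i5\le S$, $i=0,1,\dots$. Then $r\ge2^{-1/2}-\frac15>\frac12$ on $[\frac32,S]$.

The inequality $r(\frac32)^2\ge\frac12$ implies $\frac1n\sum\omega_j^2\ge\frac29$. Also $2(1-\cos u)\ge\frac45u^2$ for $|u|\le\frac32$. Hence $r(t)\ge t/3$ on $[0,\frac32]$. Since $S\le e^{2d}$, \eqref{Elab} follows.

\textbf{Step-2:} For (ii), we start from the discrete Peano path. It runs through $\{0,\dots,3^n-1\}^d$ by nearest-neighbor steps, from one corner to the opposite one. It visits each point once, and visits the points of each triadic cube consecutively.

To build it inductively, index the $3^d$ subcubes by $u\in\{0,1,2\}^d$ and list them in back-and-forth order. In that order a step along axis $i$ goes upward exactly when $\sum_{l\ne i}u_l$ is even. Fill subcube $u$ with the previous path, reflected so that it runs upward along each axis $i$ exactly when the same sum is even. Consecutive pieces then end and start at neighboring points.

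Apply the map $\mathsf T(l)=\sum_{j\ge0}\lfloor l/3^j\rfloor\le\frac32l$ to each coordinate and join consecutive points by segments. Let $\Gamma$ be the resulting curve, parametrized by arc length. Note that $\mathsf T(l)-\mathsf T(l-1)$ is the number of $j\ge0$ with $3^j\mid l$. In particular $S\ge3^{nd}-1$.

\textbf{Step-3:} Let $r=|\Gamma(s)-\Gamma(s')|$ and $k=\lfloor2r\rfloor$. A \emph{block} is the box spanned by the image of a triadic cube of side $3^k$; if $k\ge n$ there is just one block. The projections of the blocks on an axis are intervals separated by open gaps of length at least $k+1>2r$. The part of $\Gamma$ in a block is a single arc, of length at most
\[
\sum_{0\le j<k}\bigl(3^{(k-j)d}-1\bigr)\le\tfrac32\bigl(3^{kd}-1\bigr).
\]
The rest of $\Gamma$ consists of \emph{bridges}, which are axis-parallel segments joining adjacent blocks. Two blocks are joined by at most one bridge. An interior point of a bridge has exactly one coordinate in a gap. Consequently, a point of $\Gamma$ within distance $2r$ of a block lies in that block or on a bridge attached to it.

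If $\Gamma(s)$ is within distance $r$ of a block, then $\Gamma(s')$ is within $2r$ of it, and so
\begin{equation}\label{Earc}
|s-s'|\le3r+\tfrac32\bigl(3^{kd}-1\bigr).
\end{equation}
Otherwise $\Gamma(s)$ lies on a bridge, farther than $r$ from both ends. Then $\Gamma(s')$ has the same coordinate in the same gap, and its other coordinates in the same intervals. It lies on the same bridge, so \eqref{Earc} holds again.

If $r<\frac12$ then $k=0$, and \eqref{Earc} is the first part of \eqref{Elab}. If $r\ge\frac12$, use $3r+\frac32\,9^{dr}\le e^{4dr}$.
\end{proof}

Given a labyrinth, put $\ell=300d$ and $\gamma(s)=\ell\,\Gamma(s/\ell)$. Let $L\le\ell S$ be a positive integer multiple of $\sqrt d$. Let $\rs$ be uniform on $[0,L]$, and let $Z$ be independent of $\rs$, with density $\rho$ proportional to $e^{-\langle x\rangle}$. Denote by $\mu$ the law of
\[
Y=\gamma(\rs)+Z,
\]
and by $w$ its density. Our drift, cost and control direction are
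\begin{gather*}
b_0=\tfrac12\nabla\log w,\qquad
c(x)=\tfrac12-\tfrac12\,\Exp\bigl[\cos(\pi\rs/L)\bigm|Y=x\bigr],\\
\xi(x)=\Exp\bigl[\sin(\pi\rs/L)\,\gamma'(\rs)\bigm|Y=x\bigr].
\end{gather*}
Below, $\|\cdot\|$ is the norm of $L^2(\mu)$, and $f\in C^1$ has polynomial growth together with its gradient.

\begin{theorem}\label{Tmix}
There is an absolute constant $K_1$ such that the following hold when $L\ge K_1d$.
\begin{itemize}
\item[(i)] $|b_0|\le\frac12$, $0\le c\le1$ and $|\xi|\le1$. The derivatives of order $j$ of $b_0,c,\xi$ along any unit vector are bounded by a constant depending only on $j$.
\item[(ii)] $\Var_\mu f\le CL^2\|\nabla f\|^2$.
\item[(iii)] $\int\xi\cdot\nabla f\,\D\mu=\frac{2\pi}L\Cov_\mu(f,c)$.
\item[(iv)] $\Var_\mu c\ge\frac1{10}$ and $\|\nabla c\|\le C/L$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step-1:} Given $Y=x$, the density of $\rs$ is proportional to $\rho(x-\gamma(s))$. Also $b_0(x)=\frac12\Exp[n_\rs(x)\mid Y=x]$, where
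\[
n_s(x)=\nabla\log\rho(x-\gamma(s))=-\frac{x-\gamma(s)}{\langle x-\gamma(s)\rangle}.
\]
Along a unit vector we have $|\partial^j\rho|\le C_j\rho$ and $|\partial^jn_s|\le C_j$. The quotient rule gives (i).

The density $\rho$ is at most $e$ times the probability density proportional to $e^{-|x|}$. Under the latter, $|x|$ has the Gamma law with shape $d$, and $x_1$ has Laplace transform $(1-\lambda^2)^{-(d+1)/2}$. Hence
\begin{equation}\label{EZ}
\Exp|Z|^2\le Cd^2,\qquad\Exp\langle Z\rangle^{-4}\le Cd^{-4},\qquad\Exp\,e^{\lambda Z_1}\le e\,(1-\lambda^2)^{-(d+1)/2}\quad(|\lambda|<1).
\end{equation}

\textbf{Step-2:} Let $F(s)=\Exp f(\gamma(s)+Z)$, so that $F'(s)=\gamma'(s)\cdot\Exp\nabla f(\gamma(s)+Z)$. The law of $Z$ is log-concave, so it satisfies a Poincar\'e inequality with constant $C\,\Exp|Z|^2$ \cite{Bob}. Together with the Poincar\'e inequality on $[0,L]$, this gives
\[
\Var_\mu f=\Exp\Var(f(Y)\mid\rs)+\Var F(\rs)\le(Cd^2+L^2)\|\nabla f\|^2,
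\]
which is (ii). Since $\mu(c)=\frac12$, an integration by parts in $s$ gives (iii):
\[
\int\xi\cdot\nabla f\,\D\mu=\Exp\bigl[\sin(\pi\rs/L)F'(\rs)\bigr]=-\frac\pi L\,\Exp\bigl[\cos(\pi\rs/L)f(Y)\bigr]=\frac{2\pi}L\Cov_\mu(f,c).
\]

\textbf{Step-3:} Let $\rs'$ be a conditionally independent copy of $\rs$ given $Y$. We claim that
\begin{equation}\label{Emom}
\Exp|\rs-\rs'|^8\le Cd^4 .
\end{equation}
Divide $[0,L]$ into $N=L/\sqrt d$ consecutive intervals $I_i$ of length $\sqrt d$. Let $y_i$ be the image under $\gamma$ of the left end of $I_i$, and let $w_i$ be the density of $Y$ given $\rs\in I_i$. For $i\ne j$, splitting $\Rd$ by the hyperplane that bisects $y_i$ and $y_j$ gives
\[
N\,\Prob(\rs\in I_i,\rs'\in I_j)=\int\frac{w_iw_j}{\sum_lw_l}\le\int\min(w_i,w_j)\le2\,\Prob\Bigl(Z_1\ge\tfrac12|y_i-y_j|-\sqrt d\Bigr).
\]
Write $t=|i-j|$ and $|y_i-y_j|=\ell r$. We bound the right side using \eqref{Elab} and \eqref{EZ}.
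\begin{itemize}
\item If $r<\frac12$, then $\ell r\ge t\sqrt d/3$. Taking $\lambda=1/(2\sqrt d)$ gives the bound $Ce^{-t/12}$.
\item If $r\ge\frac12$, then $t\le300\sqrt d\,e^{4dr}\le300\,e^{5dr}$. Taking $\lambda=\frac12$ gives the bound $Ce^{d-75dr}\le Ce^{-50dr}\le Ct^{-10}$.
\end{itemize}
Thus $\Exp|\rs-\rs'|^8\le Cd^4\sum_{t\ge0}(1+t)^8(1+t)^{-10}$, which proves \eqref{Emom}.

\textbf{Step-4:} Let $\varphi(s)=\cos(\pi s/L)$. By \eqref{Emom},
\[
4\Var_\mu c=\tfrac12-\tfrac12\Exp\bigl(\varphi(\rs)-\varphi(\rs')\bigr)^2\ge\tfrac12-Cd/L^2\ge\tfrac25
\]
if $K_1$ is large. Differentiating the conditional expectation gives
\[
\nabla c(Y)=-\tfrac14\,\Exp\bigl[(\varphi(\rs)-\varphi(\rs'))(n_\rs(Y)-n_{\rs'}(Y))\bigm|Y\bigr].
\]
Nonzero vectors $u,u'$ satisfy
\begin{equation}\label{Eunit}
\bigl|u/|u|-u'/|u'|\bigr|\le2|u-u'|/|u| .
\end{equation}
Applied to $u=(Z,1)$ and $u'=(Y-\gamma(\rs'),1)$ in $\RR^{d+1}$, this gives $|n_\rs(Y)-n_{\rs'}(Y)|\le2|\rs-\rs'|/\langle Z\rangle$. By the Cauchy--Schwarz inequality, \eqref{EZ} and \eqref{Emom},
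\[
\|\nabla c\|^2\le CL^{-2}\,\Exp\bigl[|\rs-\rs'|^4\langle Z\rangle^{-2}\bigr]\le CL^{-2}.\qedhere
\]
\end{proof}

We now add the control. Let $\Act$ be the closed unit disc in $\RR^2$, let $\sigma=I$, and set
\begin{equation}\label{Emodel}
b(x,\zeta)=b_0(x)+\varepsilon\Bigl(\zeta_1\cos\frac{x_1}\delta+\zeta_2\sin\frac{x_1}\delta\Bigr)\xi(x).
\end{equation}
The running cost is $c(x)$. The controller can push the state along the curve with strength $\varepsilon$, but to do so it must track the phase $x_1/\delta$.

\begin{theorem}\label{Tlow}
There are absolute constants $\Lambda_0,K_0,\eta,\kappa>0$ with the following property. Let $\Gamma$ be a labyrinth with $|\Gamma|\le R_\Gamma$, where $R_\Gamma\ge1$, and let $L$ be as above. Suppose that $\theta\in[1,2]$ and
\[
L\ge K_0d,\qquad R\ge K_0dR_\Gamma,\qquad0\le\alpha\le L^{-2},\qquad0<\delta\le1,\qquad0<\varepsilon\le\min(\delta^\theta,\eta/L).
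\]
Then \eqref{Emodel} satisfies (B1)--(B3) with $\Lambda=\Lambda_0$, and $b(x,\zeta)\cdot x\le-|x|/3$ for $|x|\ge R$. Moreover, there is $x\in B_R$ such that
\[
J_\alpha(x,U)-J^*_\alpha(x)\ge\kappa\,\varepsilon L\,\min(1,h/\delta^2)\qquad\text{for all }h\in(0,1]\text{ and }U\in\Uev .
\]
If $\alpha=0$, this holds for every $x\in\Rd$.
\end{theorem}

\begin{proof}
We choose $\eta$ small first, and then $K_0\ge K_1$ large.

\textbf{Step-1:} By Theorem~\ref{Tmix}(i), the first derivatives of $b$ and $c$ are bounded by $C(1+\varepsilon/\delta)\le C$. Their second differences are bounded by
\[
C\min(1,|y|^2)+C\varepsilon\min(1,|y|^2/\delta^2)\le C|y|^\theta .
\]
This gives (B1), and (B2) is clear. For $|x|\ge R$, \eqref{Eunit} gives $\bigl|n_s(x)+x/|x|\bigr|\le2\langle\gamma(s)\rangle/R\le\frac1{20}$. Hence $b\cdot x\le-|x|/3$ there. For $\Lyap=e^{\langle x\rangle/4}$ and $|x|\ge R$,
\[
\frac{\cL_\zeta\Lyap}\Lyap\le\frac1{32}+\frac d{8R}-\frac{|x|}{12\langle x\rangle}\le-\frac1{25},
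\]
which gives (B3).

\textbf{Step-2:} Let $f\colon\Rd\to[0,1]$ be Lipschitz. Apply Theorem~\ref{Thjb} to the dynamics \eqref{Emodel} with running cost $f$, taking $\theta=1$ and enlarging $\Lambda$ if necessary. We use only its qualitative conclusions. It gives a function $u$, which grows at most linearly together with its first two derivatives, such that
\begin{equation}\label{Eu}
\tfrac12\Delta u+b_0\cdot\nabla u-\varepsilon|\xi\cdot\nabla u|+f=m_f .
\end{equation}
Here $m_f(x)=\inf_U\Av_\alpha[f(X)]$, which equals $\alpha u(x)$ if $\alpha>0$ and is constant if $\alpha=0$. Put
\[
\cE(u,\phi)=\tfrac12\int\nabla u\cdot\nabla\phi\,\D\mu+\alpha\Cov_\mu(u,\phi).
\]
Multiply \eqref{Eu} by $\phi-\mu(\phi)$ and integrate by parts. This is justified for $\phi=u$ and $\phi=c$ because $w$ decays exponentially. We obtain
\begin{equation}\label{Eweak}
\cE(u,\phi)=\Cov_\mu\bigl(f-\varepsilon|\xi\cdot\nabla u|,\ \phi\bigr).
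\end{equation}
For $\phi=u$, Theorem~\ref{Tmix}(ii) gives $\frac12\|\nabla u\|^2\le CL(1+\varepsilon\|\nabla u\|)\|\nabla u\|$. As $\varepsilon L\le\eta$ is small, we get the first two bounds in
\begin{equation}\label{Eenergy}
\|\nabla u\|\le CL,\qquad\Var_\mu u\le CL^4,\qquad\mu(m_f)\ge\mu(f)-C\eta .
\end{equation}
The third follows by integrating \eqref{Eu}. The constants do not depend on $f$ or $\eta$.

\textbf{Step-3:} Let $V$ be the solution for $f=c$. Taking $\phi=c$ in \eqref{Eweak} gives $\cE(V,c)\ge\frac1{10}-C\eta\ge\frac1{20}$. Theorem~\ref{Tmix}(iv) and $\alpha\le L^{-2}$ give $\cE(c,c)\le C/L^2$. By the Cauchy--Schwarz inequality, $\cE(V,V)\ge L^2/C$. Taking $\phi=V$ in \eqref{Eweak} now gives
\[
\Cov_\mu(V,c)\ge\cE(V,V)-C\eta L^2\ge\kappa L^2
\]
for small $\eta$. By Theorem~\ref{Tmix}(iii), $\int\xi\cdot\nabla V\,\D\mu\ge2\kappa_1L$, while $\|\xi\cdot\nabla V\|\le CL$. Hence, by the Cauchy--Schwarz inequality again, the open set
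\[
A=\{\xi\cdot\nabla V>\kappa_1L\}
\]
has $\mu(A)\ge6p$. Here $\kappa_1$ and $p$ are positive absolute constants that do not change when $\eta$ is decreased.

Choose $f\in C_c^\infty(A)$ with $0\le f\le1$ and $\mu(f)\ge5p$. For small $\eta$, \eqref{Eenergy} gives $\mu(m_f)\ge4p$. Since $\Exp|Y|\le CdR_\Gamma$, we have $\mu(B_R^c)\le p$ for large $K_0$. So there is $x\in B_R$ with $m_f(x)\ge3p$; if $\alpha=0$, every $x$ has this property. From such an initial state,
\begin{equation}\label{Eocc}
\Av_\alpha[\mathbf 1_A(X)]\ge3p\qquad\text{for every }U\in\Uadm .
\end{equation}

\textbf{Step-4:} Let $U\in\Uev$. Let $\vartheta_t$ be the polar angle of the barycenter of $U_t$, taken to be $0$ if the barycenter vanishes. Put $\Theta_t=X_t^1/\delta-\vartheta_t$, where $X^1$ is the first coordinate. The function $g$ of Theorem~\ref{Thjb} satisfies
\begin{equation}\label{Egap}
g(X_t,U_t)\ge\varepsilon\,|\xi\cdot\nabla V|(X_t)\,(1-|\cos\Theta_t|)\ge\tfrac12\kappa_1\varepsilon L\,\mathbf 1_A(X_t)\sin^2\Theta_t .
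\end{equation}
It remains to show that $\Theta$ is seldom close to $\pi\ZZ$.

Let $\lambda=\min(1,\sqrt h/\delta)$ and $q\in(0,1)$. Take a smooth even $\chi\colon\RR\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-\frac32,\frac32]$. The function $\chi(y/(q\lambda))-q\chi(y/\lambda)$ is even and has integral zero. It is therefore the second derivative, on $[-\frac\pi2,\frac\pi2]$, of a smooth $\pi$-periodic function $\Psi$ with $|\Psi'|\le Cq\lambda$ and $|\Psi|\le Cq\lambda^2$.

Let $F_t$ be the indicator of the event $\operatorname{dist}(\Theta_t,\pi\ZZ)\le q\lambda$. Then $F_t\le q+\Psi''(\Theta_t)$. Apply It\^o's formula to $2\delta^2\Psi(\Theta_t)$. We have $|b|\le1$, and each jump of $U$ changes $\Psi(\Theta)$ by at most $Cq\lambda^2$. Hence
\[
\Exp\int_0^tF_s\,\D s\le qt+Cq\lambda\delta\,t+Cq\lambda^2\delta^2(2+t/h)\le Cq(1+t),
\]
because $\lambda^2\delta^2\le h\le1$. Thus $\Av_\alpha[F]\le Cq\le p$ for a suitable absolute $q$.

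Since $\Av_\alpha$ is subadditive, \eqref{Eocc} gives $\Av_\alpha[\mathbf 1_A(X)(1-F)]\ge2p$. When $F_t=0$ we have $|\sin\Theta_t|\ge2q\lambda/\pi$. By \eqref{Egap} and Theorem~\ref{Thjb}(i),
\[
J_\alpha(x,U)-J^*_\alpha(x)=\Av_\alpha[g(X,U)]\ge\kappa\,\varepsilon L\lambda^2 .\qedhere
\]
\end{proof}

\section{Analysis of Discounted Cost Criterion}
We first prove the upper bound in \eqref{Elaw} for $\alpha>0$.

\begin{theorem}\label{TdiscU}
Assume (B1)--(B2) and let $\alpha\in(0,1]$. With $C=C(d,\Lambda)$,
\[
\Loss_{\alpha,h}(x)\le Ch^{\theta/2}\alpha^{-1/2}\qquad\text{for all }x\in\Rd .
\]
If (B3) holds and $|x|\le R$, then also $\Loss_{\alpha,h}(x)\le Ch^{\theta/2}R^d$.
\end{theorem}

\begin{proof}
The second bound is Theorem~\ref{Thold}. For the first, It\^o's formula and $g\ge0$ give $V\le\beta PV+2$. As $0\le V\le1/\alpha$, it follows that $(\beta PV)^2\ge V^2-4V$. By \eqref{Eminor},
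\[
\beta^2\,\nu\bigl(P(V^2)-(PV)^2\bigr)\le\nu(V^2)-\nu(V^2-4V)\le4/\alpha .
\]
By \eqref{Eminor} again, the variance $P(V^2)-(PV)^2$ is at least $\kappa(O_z-1)^2$ on $Q_z$. The Cauchy--Schwarz inequality gives $\Sigma\le1+C\alpha^{-1/2}$, and Theorem~\ref{Thold} applies.
\end{proof}

The next theorem gives the matching lower bound. It includes $\alpha=0$ for later use.

\begin{theorem}\label{TdiscL}
There are absolute constants $K,\kappa>0$ with the following property. Let $d\ge1$, $\theta\in[1,2]$, $R\ge Kd^{3/2}$, $0\le\alpha\le(Kd)^{-2}$ and $h\in(0,1]$. Then there are a model of the form \eqref{Emodel}, satisfying (B1)--(B3) with $\Lambda=\Lambda_0$, and a point $x\in B_R$ such that for all $U\in\Uev$,
\[
J_\alpha(x,U)-J_\alpha^*(x)\ge\kappa\min\Bigl\{1,\ h^{\theta/2}\Bigl(\frac R{Kd^{3/2}}\Bigr)^d,\ h^{\theta/2}\alpha^{-1/2}\Bigr\}.
\]
For $\theta=2$, the model and the point can be chosen independently of $h$.
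\end{theorem}

\begin{proof}
We may assume $K_0\ge3$. Put $K=5K_0^2$. Let $n$ be the largest integer for which $R_\Gamma=\frac32\,3^n\sqrt d$ satisfies $K_0dR_\Gamma\le R$. Then $3^n\ge K_0R/(Kd^{3/2})\ge K_0$. The labyrinth of Theorem~\ref{Tlab}(ii) has
\[
\ell S\ge200\,d\,3^{nd}\ge200\,K_0d\,\bigl(R/(Kd^{3/2})\bigr)^d .
\]
Let $L$ be the largest multiple of $\sqrt d$ not exceeding $\min(\ell S,\alpha^{-1/2})$. It is at least half of this minimum, so $L\ge K_0d$.

Apply Theorem~\ref{Tlow} with $\delta=\min\{\sqrt h,(\eta/L)^{1/\theta}\}$ and $\varepsilon=\delta^\theta$. The loss is at least $\kappa\min(h^{\theta/2}L,\eta)$. For $\theta=2$, the choice $\varepsilon=\delta^2=\eta/L$ gives the same bound for all $h$ at once.
\end{proof}

With additive noise and a fixed discount rate, the dependence on the dimension is mild.

\begin{theorem}\label{Tpoly}
Let $\sigma=I$ and $\alpha\in(0,1]$, and assume (B1). Then $\Loss_{\alpha,h}(x)\le C\sqrt{dh}/\alpha$ for all $x$, where $C$ depends only on $\Lambda$.
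\end{theorem}

\begin{proof}
By Theorem~\ref{Thjb}, $V$ and its first two derivatives are bounded. Let $\lambda=4\pi\Lambda^2$ and $F=(\lambda-\alpha)V+H$, with $H$ as in the proof of Theorem~\ref{Thold}. Then $\lambda V-\frac12\Delta V=F$, and so
\[
V(x)=\int_0^\infty e^{-\lambda t}\,\Exp F(x+W_t)\,\D t .
\]
We have $|\nabla\Exp F(\cdot+W_t)|\le t^{-1/2}\sup|F|$ and $\int_0^\infty e^{-\lambda t}t^{-1/2}\D t=1/(2\Lambda)$. Applying this to $F$ and to $F(\cdot+y)-F$ gives
\begin{align*}
2\Lambda\sup|\nabla V|&\le\lambda/\alpha+\Lambda\sup|\nabla V|+1,\\
2\Lambda\operatorname{Lip}(\nabla V)&\le(\lambda+\Lambda)\sup|\nabla V|+\Lambda\operatorname{Lip}(\nabla V)+\Lambda .
\end{align*}
Both quantities are therefore at most $C/\alpha$, and $g(\cdot,\zeta)=H_\zeta-H$ is $(C/\alpha)$-Lipschitz. Since $g(y,v(y))=0$,
\begin{equation}\label{Epoly}
\Exp\,g(X_t,U^h_t)\le\frac C\alpha\,\Exp|X_t-X_{h\lfloor t/h\rfloor}|\le\frac{C\sqrt{dh}}\alpha\qquad\text{for all }t .
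\end{equation}
Theorem~\ref{Thjb}(i) completes the proof.
\end{proof}

\section{Analysis of Ergodic Cost}
We begin with the case $\alpha=0$ of \eqref{Elaw}.

\begin{theorem}\label{Terg}
Under (B1)--(B3), $\Loss_{0,h}(x)\le\min\{1,C(d,\Lambda)h^{\theta/2}R^d\}$ for all $x$. Conversely, let $\Lambda\ge\Lambda_0$, $\theta\in[1,2]$, $R\ge Kd^{3/2}$ and $h\in(0,1]$. Then some model satisfying (B1)--(B3) has $\Loss_{0,h}(x)\ge\kappa(d)\min\{1,h^{\theta/2}R^d\}$ for all $x$.
\end{theorem}

\begin{proof}
Combine Theorem~\ref{Thold}, Theorem~\ref{TdiscL} and the last sentence of Theorem~\ref{Tlow}.
\end{proof}

Thus, for a fixed small accuracy, the worst-case period has order $R^{-2d}$ for Lipschitz data and $R^{-d}$ for data with two bounded derivatives. We now let the dimension grow.

\begin{theorem}\label{Tcurse}
There are absolute constants $d_0$ and $\kappa>0$ such that for each $d\ge d_0$ there is a model of the form \eqref{Emodel} with the following properties.
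\begin{itemize}
\item[(i)] It satisfies (B1)--(B3) with $\Lambda=\Lambda_0$, $\theta=2$ and $R=K_0d$. Also $b(x,\zeta)\cdot x\le-|x|/3$ for $|x|\ge R$.
\item[(ii)] For all $x\in\Rd$, $h\in(0,1]$ and $U\in\Uev$,
\[
J_0(x,U)-J_0^*(x)\ge\kappa\min\bigl\{1,\ h\,e^{d/600}\bigr\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Take the labyrinth of Theorem~\ref{Tlab}(i), for which $R_\Gamma=1$. Let $L$ be the largest multiple of $\sqrt d$ not exceeding $300\,d\,e^{d/600}$. For large $d$ we have $L\ge K_0d$. Theorem~\ref{Tlow} with $\alpha=0$ and $\varepsilon=\delta^2=\eta/L$ gives a loss of at least $\kappa\min(\eta,hL)$.
\end{proof}

The last theorem shows that, with additive noise and an inward drift outside a ball of radius $O(d)$, the required sampling frequency is never more than exponential in $d$.

\begin{theorem}\label{Texp}
Let $\sigma=I$ and $R\ge d$. Assume (B1), and that $b(x,\zeta)\cdot x\le-|x|/\Lambda$ for $|x|\ge R$. Then $\Loss_{0,h}(x)\le e^{CR}h^{1/4}$ for all $x$, where $C$ depends only on $\Lambda$.
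\end{theorem}

\begin{proof}
\textbf{Step-1:} Replacing $R$ by $\Lambda R$, we may assume $R\ge\Lambda d$. Then $\cL_\zeta|x|\le-1/(2\Lambda)$ for $|x|\ge R$, and $\cL_\zeta|x|^2\le CR-2|x|/\Lambda$ everywhere. So under any control the mean hitting time of $\bar B_R$ is at most $2\Lambda|x|$, and $\Av_0[|X|]\le CR$.

Let $V,g,v$ belong to the discount rate $\alpha=h^{1/4}$. Take $x,y\in\bar B_R$, and let $X$ be the diffusion under the feedback $v$ started at $x$. The process $X_t+(1-t/R)(y-x)$, $t\le R$, starts at $y$, ends at $X_R$, and has drift bounded by $\Lambda+2$. By Girsanov's theorem, the laws at time $R$ from $x$ and from $y$ have relative entropy at most $2(\Lambda+1)^2R$.

Two laws with relative entropy $\mathsf H$ have a common part of mass at least $\frac12e^{-\mathsf H}$ \cite[Lemma~2.6]{Tsy}. Also $\Exp|X_R|\le CR$. The argument of Step-4 in the Appendix, with radius $R$ and time $R$, now gives
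\[
|V(x)-V(0)|\le e^{CR}+2\Lambda|x|\qquad\text{for all }x\in\Rd,
\]
with $C$ depending only on $\Lambda$.

\textbf{Step-2:} Since $V$ is bounded, It\^o's formula gives $J_0(x,U)=\Av_0[\alpha V(X)+g(X,U)]$ for every $U\in\Uadm$. By Step-1 and \eqref{Epoly},
\[
J^*_0(x)\ge\alpha V(0)-\alpha e^{CR},\qquad J_0(x,U^h)\le\alpha V(0)+\alpha e^{CR}+C\sqrt{dh}/\alpha .
\]
Subtracting proves the theorem.
\end{proof}

\begin{remark}
No fixed amount of extra smoothness removes the exponential dependence. For $j\ge2$, take $\varepsilon=\delta^j=\eta/L$ in the proof of Theorem~\ref{Tcurse}. The derivatives of the data up to order $j$ are then bounded independently of $d$, and the loss is at least an absolute constant whenever $h\ge e^{-d/(300j)}$.
\end{remark}

\begin{remark}
The radius in Theorem~\ref{Tcurse} is at the natural scale. If $\sigma=I$ and $|b|\le\Lambda$, a stationary solution with finite second moment satisfies $d+2\,\Exp[b\cdot X]=0$, so $\Exp|X|\ge d/(2\Lambda)$. Theorems~\ref{Tcurse} and \ref{Texp} do not identify the constant in the exponent.
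\end{remark}

\section{Appendix}
\noindent\textbf{Proof of Theorem~\ref{Thjb}:} Constants depend only on $d$ and $\Lambda$.

\textbf{Step-1:} Let $\alpha>0$. By \cite[Theorem~3.5.6]{ABG}, $V=J^*_\alpha/\alpha$ is a bounded $C^2$ solution of \eqref{Ehjb}. For a measurable minimizer $v$ we have $|\cL_vV|\le1$. The local maximum principle and the interior $L^p$ estimate \cite[Theorems~9.20 and 9.11]{GT} bound $V-V_z$ in $W^{2,2d}$ by $CO_z$, on a cube strictly between $Q_z$ and $Q_z^*$.

Next, $\Tr(a\nabla^2V)=m-H$, where $H=\min_\zeta[b(\cdot,\zeta)\cdot\nabla V+c(\cdot,\zeta)]$. The matrix $a$ is Lipschitz, and $|\nabla(m-H)|\le C(1+|\nabla V|+|\nabla^2V|)$ almost everywhere. The interior estimate, applied to difference quotients of $V$, gives the bound on $D$ in (ii). Sobolev embedding gives the pointwise bound. It\^o's formula gives (i).

\textbf{Step-2:} Assume (B3). Let $r=R+5$, and let $\tau$ be the hitting time of $\bar B_r$. We show that under every admissible control
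\begin{equation}\label{Ereturn}
\Exp_xe^{\tau/\Lambda}\le Ce^{C|x|},\qquad\text{and hence}\qquad\Exp_x\tau\le C(1+|x|).
\end{equation}
Only the values of $\Lyap$ outside $B_R$ are used. Normalize $\Lyap$ so that its minimum on $\partial B_r$ is $1$; if $d=1$, do this separately on each half-line.

For a fixed $\zeta$, $\Lyap$ is a positive supersolution of $\cL_\zeta$ outside $B_R$. This operator can be written in divergence form with bounded coefficients. The weak Harnack inequality \cite[Theorem~8.18]{GT} gives
\[
\int_{B_2(y)}\Lyap\le C\inf_{B_1(y)}\Lyap\qquad\text{for }|y|\ge r .
\]
Each such $y$ is joined to a minimum point on $\partial B_r$ by at most $C|y|$ steps of length at most $1$ outside $B_r$. Iteration gives $\int_{B_2(y)}\Lyap\le e^{C|y|}$.

By (B3) and It\^o's formula, $\Exp_ye^{\tau/\Lambda}\le\Lyap(y)$ for $|y|\ge r$. Conditioning at time $1$ and using \eqref{Egauss}, we get
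\[
\Exp_xe^{\tau/\Lambda}\le e+C\int_{|y|\ge r}\Lyap(y)e^{-|y-x|^2/C}\,\D y\le Ce^{C|x|}.
\]

\textbf{Step-3:} For the tail bound in (iii) we may assume $s\ge4(r+|x|)$. Put $u=s/(4\Lambda)$. Let $t_0$ be the last time in $[0,t]$ at which $X\in\bar B_r$, or $0$ if there is none. On the event $|X_t|\ge s$, one of the following occurs.
\begin{itemize}
\item $t-t_0\le u$. Then the martingale part of $X$ oscillates by at least $s/2$ on $[(t-u)^+,t]$. This has probability at most $Ce^{-s/C}$.
\item $\tau>u$. By \eqref{Ereturn}, this has probability at most $Ce^{C|x|-u/\Lambda}$.
\item For some integer $n\ge u-1$, the path visits $\bar B_r$ during $[t-n-1,t-n)$ but not during $[t-n,t]$. The oscillation of $X$ over a unit interval has bounded exponential moments. So \eqref{Ereturn}, applied at time $t-n$, bounds the probability for each $n$ by $Ce^{Cr-n/\Lambda}$.
\end{itemize}
Summing these bounds gives the tail estimate.

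\textbf{Step-4:} Let $\alpha>0$, use the feedback $v$, and let $M$ be the oscillation of $V$ on $\bar B_r$. Let $\tau'$ be the first time from $\lceil r\rceil$ on at which $X\in\bar B_r$. For $x\in\bar B_r$, \eqref{Ereturn} gives $\Exp_x\tau'\le CR$. Since $|\cL_vV|\le1$, it follows that $|V(x)-\Exp_xV(X_{\tau'})|\le CR$.

Iterating the lower bound in \eqref{Egauss} shows that the laws of $X_{\lceil r\rceil}$ from any two points of $\bar B_r$ have a common part of mass at least $e^{-CR}$. By the Markov property, so do the laws of $X_{\tau'}$. Hence $M\le(1-e^{-CR})M+CR$, and so $M\le e^{CR}$. For general $x$ we have $|V(x)-V(0)|\le M+\Exp_x\tau$. This proves (iii) for $\alpha>0$.

\textbf{Step-5:} By (ii) and (iii), the functions $V-V(0)$ are bounded in $W^{3,2d}_{\mathrm{loc}}$ uniformly in $\alpha\in(0,1]$. Along a sequence $\alpha\to0$ they converge in $C^2_{\mathrm{loc}}$, and $\alpha V$ converges locally uniformly to a constant $m\in[0,1]$. The limit, again called $V$, satisfies \eqref{Ehjb}, (ii) and (iii).

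By (iii), $\Exp|V(X_t)|$ is bounded in $t$ under any control. It\^o's formula therefore gives $J_0(x,U)=m+\Av_0[g(X,U)]$. A minimizing feedback makes $g$ vanish, so $m=J^*_0$. This proves (i) for $\alpha=0$.\qed

\end{document}
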